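# Ties and Plateaus: How Long REINFORCE Takes to Learn a Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in emergent communication are often trained by running REINFORCE independently, yet it has been unclear how long they can stay stuck in an ambiguous code, even in the Lewis signaling game. We answer this question for tabular softmax policies with arbitrary constant step sizes. For every number $n$ of states, every prior and every initialization, the expected error after $t$ rounds is at most a power of $1/\log t$. If $n\ge3$ and two states are equally likely, it is also at least a power of $1/\log t$. Reaching expected error $\varepsilon$ in the classical equiprobable game therefore takes $\exp(\varepsilon^{-\Theta(1)})$ rounds. Nevertheless, almost every run ends in a perfect language, with error asymptotic to an explicit multiple of $1/t$. The proof adapts the focus–dilution cycle that Chen, Lin, Xu and Luo identified in attention. The policies first focus on a partial code. A small asymmetry, introduced by a change of measure, then removes the ties of this plateau. Finally a new word emerges and the cycle restarts.

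## 1 Introduction

In the signaling game of Lewis (1969), a sender observes one of $n$ states and emits one of $n$ signals, and a receiver tries to name the state. Communication is perfect only if the players agree on a bijection, called a *signaling system*. The obstacle is *partial pooling*: two states share a signal while another state occupies two, and neither player gains by changing alone. Skyrms asked for the simplest mechanism that ensures the emergence of a signaling system (see Hu et al., 2011, Question 1.3). Urn reinforcement succeeds for two equally likely states (Argiento et al., 2009), but fails with positive probability for three or more (Hu et al., 2011).

Machine learning uses a different rule, in which each player runs REINFORCE (Williams, 1992) on its own softmax policy. Such learners are often seen to stall (Eccles et al., 2019). For a single agent in a bandit, REINFORCE reaches optimality almost surely with any constant step size (Mei et al., 2024; Robertson et al., 2025), and a small step size gives expected error $O(1/t)$ (Mei et al., 2023). For several agents, the available guarantees are local or concern Nash equilibria, which include partial pooling (Giannou et al., 2022; Zhang et al., 2022). They do not determine how long a stall can last.

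We show that almost sure optimality extends to the Lewis game and that the polynomial rate does not. Let $\mathcal E_t$ be the error probability of the policies after $t$ rounds, and let $\eta_S,\eta_R$ be the step sizes. For $n\ge3$ equally likely states,
$$
\mathbb E\,\mathcal E_t=(\log t)^{-\Theta(1)},\qquad\text{while}\qquad t\,\mathcal E_t\to(n-1)\Big(\frac1{\eta_S}+\frac1{\eta_R}\Big)\quad\text{almost surely.}
$$

Our approach comes from the analysis of attention by Chen et al. (2026). They split training into cycles of focus, dilution and emergence of a new direction. They also find a degenerate critical point at which two tokens of equal frequency share one attention pattern and one prediction, and they lift the degeneracy by perturbing the frequencies by a small $\delta$. If attention is read as a sender and the output layer as a receiver, this point pools two states.

We borrow both the cycle and the perturbation. Their linearization is unavailable here, because our plateaus lie at infinity and the parameters make jumps of constant size. The game is also given, so we may not alter it. We use martingale estimates instead, and we show that an asymmetry of the right size can be imposed by a change of measure of bounded relative entropy.

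**Our contributions.**

1. We bound the expected error by $C(\log t)^{-a}$ for all priors, step sizes and initializations, and we find the exact almost sure rate (Theorem 3.7).
2. We prove a lower bound of the same form when two frequencies are tied. Its exponent depends only on $n$, and it persists under an asymmetry $\delta$ for $\mathrm e^{c/\delta}$ rounds (Theorem 3.8).
3. We give a stage-wise method for degenerate plateaus of stochastic gradient dynamics that does not require small steps.

## 2 Preliminaries

### 2.1 Basic notations

We write $c,C$ for positive constants that may change from line to line. Unless we say otherwise, they depend only on $n$, the prior and the step sizes. Logarithms are natural, and $\mathbf 1_e$ is a coordinate vector.

### 2.2 The signaling game

Fix $n\ge2$ and a prior $\pi$ with $\pi_{\min}=\min_i\pi_i>0$. The $n$ states and $n$ signals are the vertices of a complete bipartite graph. An edge $e$ at state $i$ has weight $\pi_e=\pi_i$. Each vertex $v$ carries logits $\theta_v=(\theta_{v,e})_{e\ni v}$ and the policy $p_v=\operatorname{softmax}(\theta_v)$.

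**Definition 2.1 (One round).** Nature draws a state $i\sim\pi$. The sender draws an edge $e=\{i,j\}$ from $p_i$ and sends the signal $j$. The receiver draws an edge from $p_j$. If it is $e$, the reward is $1$ and we say that $e$ *fires*. Otherwise the reward is $0$.

Thus $e$ fires with probability $w_e=\pi_e\prod_{v\in e}p_{v,e}$, and the error is $\mathcal E=1-\sum_ew_e$. Signaling systems correspond to perfect matchings.

### 2.3 Training dynamics

REINFORCE does nothing after a failure. When $e$ fires, it updates
$$
\theta_v\leftarrow\theta_v+\eta_v(\mathbf 1_e-p_v)\qquad(v\in e),
$$
where $\eta_v=\eta_S>0$ for states and $\eta_v=\eta_R>0$ for signals. The sum of the logits at each vertex is conserved, and we normalize it to zero. Define the *ages* $H_v=\max_e\mathrm e^{-\theta_{v,e}}$ and $H=\max_vH_v$. Then
$$
|\theta_{v,e}|\le n\log H_v,\qquad p_{v,e}\ge H_v^{-n}/n. \tag{1}
$$

In the proofs, rounds occur at the points of a unit Poisson process, so $e$ fires at rate $w_e$. The word *time* refers to this clock, while $\mathcal E_t$ is indexed by rounds.

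**Lemma 2.2 (One softmax learner).** Fix a vertex and drop its index. Fix an edge $e$ at this vertex, and put $\omega=(1-p_e)/p_e$ and $Z=\sum_f\mathrm e^{\theta_f}\ge1$.

(i) An update raises each $\mathrm e^{-\theta_f}$ by at most $(\mathrm e^\eta-1)/Z$, and by at least $\eta/Z$ if $f$ is not the edge that fired. In particular, $H$ grows by at most $C$ per firing.

(ii) If only $e$ fires, then $p_e$ increases and each ratio $p_f/p_e$ with $f\ne e$ decreases. After $s$ firings,
$$
\omega^{(s)}\le\max\{1,\mathrm e^{-\eta s/2}\omega^{(0)}\},\qquad
\frac1{\omega^{(s)}}\ge\frac1{\omega^{(0)}}+\eta p_e^{(0)}s,\qquad
p_f^{(s)}\le p_f^{(0)}\sqrt{p_e^{(s)}/p_e^{(0)}}.
$$

(iii) After any sequence of updates in which $e$ fires $N$ times, $1/\omega\le1/\omega^{(0)}+\mathrm e^{2\eta}(1+N)$.

## 3 Theoretical results

### 3.1 Idea: lifting each plateau by a small asymmetry

A partial code is a matching $\mathcal M$, possibly empty. Its *weight* is $\sum_{e\in\mathcal M}\pi_e$. A vertex $v$ is *busy* if it lies on an edge $m(v)\in\mathcal M$, and *idle* otherwise. An edge is *free* if both endpoints are idle. A *spare pair* $r=(v,f)$ consists of a busy vertex $v$ and an edge $f\ne m(v)$ at $v$. We write $\theta_r=\theta_{v,f}$ and $x_r=p_{v,f}/p_{v,m(v)}$.

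**Definition 3.1 (Plateau).** The *activity* of $\mathcal M$ is
$$
A=A_{\mathcal M}=\sum_{r\text{ spare}}x_r+\sum_{f\text{ free}}w_f.
$$
A parameter point is a $(D,K)$-*plateau* of $\mathcal M$ if $A\le\mathrm e^{-D}$ and $H\le\mathrm e^{KD}$.

Every $f\notin\mathcal M$ has $w_f\le A$, and every $e\in\mathcal M$ has $w_e\ge\pi_e(1-A)$.

A plateau is degenerate when an unused edge pays as much as the matched edge beside it. This happens for two states of equal frequency. It also happens, under any prior, for two signals with the same meaning. The corresponding logit then behaves like an unbiased random walk, which needs about $D^2$ steps to travel a distance $D$. A bias $\delta$ of order $1/D$ suffices to steer this walk, and its entropy cost $\delta^2D^2$ is bounded. The next lemma converts such costs into probabilities.

**Lemma 3.2 (Change of measure).** Let $\tilde{\mathbb P}$ be the law under which each edge $e$ fires at rate $h_ew_e$, where $h_e\ge0$ is bounded and predictable. Call $e$ *silenced* when $h_e=0$.

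(i) For a stopping time $\tau$, define the *cost* $\mathcal K=\tilde{\mathbb E}\int_0^\tau\sum_ew_e(1-h_e)^2$. If $F\subset\{\tau<\infty\}$ is determined by time $\tau$ and $\tilde{\mathbb P}(F)\ge1/2$, then $\mathbb P(F)\ge\mathrm e^{-2\mathcal K}/4$.

(ii) Let $h$ be the indicator of a nonempty edge set $\mathcal G$. For $N\le\infty$, let $\sigma_N$ be the time of the $N$th firing. Then
$$
\mathbb P(\text{the first }N\text{ firings lie in }\mathcal G)=\tilde{\mathbb E}\exp\Big(-\int_0^{\sigma_N}\sum_{f\notin\mathcal G}w_f\Big).
$$

### 3.2 Focus on a partial code

The first stage needs no assumption on the starting point.

**Proposition 3.3 (Focus).** Let $D\ge1$. From any starting point, with probability at least $1/2$, some matching has activity at most $\mathrm e^{-D}$ within time $\mathrm e^{CD}$.

If this matching is not perfect, it leaves a free edge. That edge may be far slower than the edges competing with the matched ones, and the next stage closes this gap.

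### 3.3 Dilution of the competing edges

An edge $g=\{u,v\}$ is an *invader* if $u$ is idle, $v$ is busy, $\pi_g>\pi_{m(v)}$ and $\pi_gp_{u,g}\ge\pi_{m(v)}/2$. An edge is *live* if it is free or an invader. A live edge can improve the code, either by adding a word or by giving a word to a more frequent state.

**Proposition 3.4 (Dilution).** For each $K\ge1$ there are $\kappa,c_1,D_0>0$ with the following property. Start from a $(D,K)$-plateau of an imperfect matching, with $D\ge D_0$. With probability at least $c_1$, within time $\mathrm e^{3nKD}$, the process visits a point where $A\le\mathrm e^{-D/2}$ and some live edge $g$ has $w_g\ge\kappa A$.

The asymmetry enters here. We multiply the weights of all edges outside $\mathcal M$ by $1-\delta$. Every tie is then resolved in favor of $\mathcal M$, and the competing edges fade until a live edge carries a fixed share of the activity. The constants $\kappa$ and $c_1$ do not depend on $D$.

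### 3.4 Emergence of a new word

**Proposition 3.5 (New word).** For each $\kappa>0$ there are $c_2,C_2,\epsilon_0>0$ with the following property. Suppose that $\mathcal M$ has activity $A_0\le\epsilon_0$ and that a live edge $g$ has $w_g\ge\kappa A_0$. With probability at least $c_2$, within time $C_2/A_0$, a matching of strictly larger weight has activity at most $C_2A_0^{1/4}$.

This gives a new plateau, and the cycle restarts. It ends at a perfect matching.

**Proposition 3.6 (Lock-in).** If a perfect matching has activity $A_0\le1$, the probability that any other edge ever fires is at most $CA_0$.

One attempt at the whole sequence of cycles takes time polynomial in the current age and succeeds with probability bounded below. The number of attempts that fit into $t$ rounds is of order $\log\log t$, which gives our first main result.

**Theorem 3.7 (REINFORCE learns a language).** For every $n\ge2$, every positive prior and all $\eta_S,\eta_R>0$, there is $a>0$ such that, for every initialization,
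$$
\mathbb E\sup_{s\ge t}\mathcal E_s\le C(\log t)^{-a}\qquad(t\ge3).
$$
Here $C$ may depend on the initialization. Almost surely, the policies converge to a signaling system and $t\,\mathcal E_t\to(n-1)(\eta_S^{-1}+\eta_R^{-1})$.

### 3.5 Long plateaus under tied frequencies

Exact ties also allow a stall to renew itself. Two equally likely states can take turns on one signal while a third state alternates between two signals. All these vertices keep saturating, so the edges that would repair the code become too rare to fire.

**Theorem 3.8 (Ties force a polylogarithmic rate).** Let $n\ge3$, $\delta=\min_{i\ne i'}|\pi_i-\pi_{i'}|$ and $b=21\log(50n)$. There is $c>0$, depending only on $n$, $\pi_{\min}$, the step sizes and the initialization, such that
$$
\mathbb P(\mathcal E_s\ge c\text{ for all }s\le t)\ge c(\log t)^{-b}
$$
for all $t\ge3$ with $\delta\log t\le c$. In particular, this holds for all $t\ge3$ if two states are equally likely.

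For the equiprobable game with $n\ge3$, the number of rounds needed for a small expected error $\varepsilon$ thus lies between $\exp(c\varepsilon^{-1/b})$ and $\exp(C\varepsilon^{-1/a})$. No fixed choice of step sizes gives a polynomial rate in expectation.

## 4 Conclusion

Independent REINFORCE learners escape partial pooling with probability one, by a cycle of focus, dilution and emergence of a new word. When two of at least three states are tied in frequency, the probability of still being stuck decays only as a power of $1/\log t$. Stalls that outlast any practical training run are therefore compatible with almost sure convergence.

## Limitation

The exponents $a$ and $b$ do not match, and the value of $a$ given by our proof is very small. For a fixed prior with distinct entries, the lower bound covers only $t\le\mathrm e^{c/\delta}$, and we do not determine the rate beyond that range. We treat tabular policies with equally many states and signals, without baselines or entropy bonuses. We report no experiments.

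## A Related Works

**Learning in signaling games.** Replicator dynamics can converge to partial pooling (Huttegger, 2007; Pawlowitsch, 2008). Hu et al. (2011) show that urn reinforcement has unions of stars as limits with positive probability, and the trap in Theorem 3.8 is one of their configurations. Forgetting helps in simulations (Barrett and Zollman, 2009). Some specially designed rules provably succeed, including probe-and-adjust (Skyrms, 2012) and Shearer's sequential rule. Sahitaj et al. (2026) study first-order methods in Bayesian signaling games and report that these reach strict equilibria reliably, but not non-strict ones.

**Softmax policy gradient.** The closest results are those of Mei et al. (2023, 2024) and Robertson et al. (2025), the last of which allows tied actions. Conservation of the logit sum, the slow saturation recorded in Lemma 2.2, and the treatment of logits as sub- and supermartingales come from this line of work. There the learner faces a fixed environment. Here the reward of an unused edge is itself a vanishing probability of the other player.

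**Multi-stage analysis.** The division into cycles and the lifting of a frequency degeneracy by a small asymmetry are due to Chen et al. (2026). Our proofs do not rely on their theorems. Lemma 3.2 is standard, and Step 2 in Appendix C.3 is a version of Tanaka's occupation-time argument.

## B Theoretical details in Sec. 2

**Proof of Lemma 2.2.** (i) If $f$ fires, $\mathrm e^{-\theta_f}$ decreases. Otherwise it is multiplied by $\mathrm e^{\eta p_f}$. Now use $\mathrm e^{-\theta_f}p_f=1/Z$ and $\eta p\le\mathrm e^{\eta p}-1\le(\mathrm e^\eta-1)p$ for $p\in[0,1]$.

(ii) A firing of $e$ multiplies $p_f/p_e$ by $\mathrm e^{-\eta(1-p_e+p_f)}\in[\mu^2,\mu]$, where $\mu=\mathrm e^{-\eta(1-p_e)}$. So it also multiplies $\omega$ by a factor in $[\mu^2,\mu]$. While $\omega\ge1$ we have $\mu\le\mathrm e^{-\eta/2}$, which gives the first bound. The second follows from $\mu^{-1}/\omega\ge1/\omega+\eta p_e$. For the third, the total factor applied to $p_f/p_e$ is at most $(\omega^{(s)}/\omega^{(0)})^{1/2}\le(p_e^{(0)}/p_e^{(s)})^{1/2}$.

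(iii) A firing of $e$ raises $1/\omega$ by at most $(\mu^{-2}-1)/\omega\le\mathrm e^{2\eta}$. Any other firing multiplies each $p_f/p_e$ by at least $\mathrm e^{\eta(p_e-p_f)}$. It therefore cannot raise $1/\omega$ when $p_e\ge1/2$, and it leaves $1/\omega\le\mathrm e^\eta$ when $p_e<1/2$. ∎

## C Theoretical details in Secs. 3.1–3.4

We write $\mathcal L\Phi=\sum_eh_ew_e\Delta_e\Phi$ for the generator of the modified dynamics, where $\Delta_e\Phi$ is the change of $\Phi$ when $e$ fires.

### C.1 Proof of Lemma 3.2

The density of a path is the product of the rates of its firings, times the exponential of minus the integrated total rate (Brémaud, 1981). Comparing densities gives (ii) for finite $N$, and the case $N=\infty$ follows by taking the limit.

By the same formula, the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ up to time $\tau\wedge s$ is
$$
\tilde{\mathbb E}\int_0^{\tau\wedge s}\sum_ew_e(h_e\log h_e-h_e+1)\le\mathcal K.
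$$
For $F_s=F\cap\{\tau\le s\}$, the data processing inequality gives $\tilde{\mathbb P}(F_s)\log(1/\mathbb P(F_s))\le\mathcal K+\log2$. Letting $s\to\infty$ proves (i). ∎

### C.2 Proof of Proposition 3.3

Put $\lambda=\mathrm e^{-D}/(2n^2)$ and start with $\mathcal M=\emptyset$. We silence all edges except those of the current $\mathcal M$ and at most one designated edge.

**Step 1: greedy growth.** While some free edge has rate above $\lambda$, designate a free edge $g$ of maximal rate. Wait until both endpoints give $g$ probability at least $1/2$, and then add it to $\mathcal M$. By Lemma 2.2(ii), this takes at most $CD$ firings of $g$, and so expected time at most $CD/\lambda$. By the third bound there, no other free edge becomes faster than $g$. The silenced free edges therefore cost at most $CD$. There are at most $n$ such phases.

**Step 2: saturation.** Now wait until each edge of $\mathcal M$ has fired $\lceil2/(\lambda\min_v\eta_v)\rceil$ more times, and call this time $\tau$. The expected wait is at most $C/\lambda$. The free edges keep their rates, which are at most $\lambda$, so they cost at most $C$. At time $\tau$ each busy vertex has $\omega\le\lambda$. Hence $A\le2n^2\lambda=\mathrm e^{-D}$, and $\tilde{\mathbb E}\tau\le CD\mathrm e^D$.

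**Step 3: the remaining cost.** Suppose that $m(v)$ has fired $s$ times since $v$ became busy. The silenced edges at $v$ have total rate at most $1/(1+cs)$, while $m(v)$ has rate at least $\pi_{\min}/4$. If $N$ is the number of firings up to $\tau$, these edges cost at most $C\,\tilde{\mathbb E}\log(2+N)\le CD$, by Jensen's inequality.

By Markov's inequality and Lemma 3.2(i), the true process reaches activity at most $\mathrm e^{-D}$ within time $CD\mathrm e^D$ with probability at least $\mathrm e^{-CD}$. This bound is uniform in the starting point, so $\lceil\mathrm e^{CD}\rceil$ consecutive attempts prove the claim. ∎

### C.3 Proof of Proposition 3.4

We choose $B\ge1$ large, then $\kappa\le1/(2n^2)$ small, and then $D_0$ large. The constants $c,C$ do not depend on $K,B,\kappa,D$. Put $\delta=B/D$, and take $h_f=1-\delta$ off $\mathcal M$ and $h_e=1$ on $\mathcal M$. Let $\tau$ be the first time at which one of the following holds:

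- a live edge has $w_g\ge\kappa A$;
- $A>\mathrm e^{-D/2}$;
- the time equals $t_1=\mathrm e^{3nKD}$.

Let $\Gamma$ be the sum of $w_g$ over the currently live edges. Write
$$
\langle\Phi\rangle=\tilde{\mathbb E}\int_0^\tau\Phi,\qquad G=\langle\Gamma\rangle<\infty,\qquad Q=KD+G.
$$
By (1), Lemma 2.2(i) and Jensen's inequality, each logit and each $\log w_f$ has expected absolute value at most $CKD$ at times $0$ and $\tau$. Before $\tau$, the free edges contribute at most $n^2\kappa A\le A/2$ to the activity, so
$$
A\le2\sum_rx_r. \tag{2}
$$
Since the logits at $v$ sum to zero, a spare pair $r$ at $v$ satisfies
$$
\log x_r=\theta_r+\sum_{r'\text{ at }v}\theta_{r'}. \tag{3}
$$

**Step 1: drift of the spare logits.** Let $r=(v,f)$ with $f=\{u,v\}$, and put $y_r=1-p_{u,f}$. The total rate at $v$ is at least $\pi_{m(v)}-A$. Hence, before $\tau$,
$$
\mathcal L\theta_r\le-\eta_vp_{v,f}\big[\pi_{m(v)}-(1-\delta)\pi_fp_{u,f}-A\big].
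$$
Suppose that $f$ is not live. There are three cases.

- If $u$ is busy, then $p_{u,f}\le A$ and the bracket is at least $\pi_{\min}-2A$.
- If $\pi_f\le\pi_{m(v)}$, the bracket is at least $\pi_{\min}\max\{\delta,y_r\}-A$.
- Otherwise $\pi_fp_{u,f}<\pi_{m(v)}/2$, and the bracket is at least $\pi_{\min}/2-A$.

For large $D$, the bracket is at least $c(\delta+y_r)$ in each case. If $f$ is live, then $x_r\le Cw_f\le C\Gamma$ and $\mathcal L\theta_r\le C\Gamma$. So we always have
$$
\mathcal L\theta_r\le C_3\Gamma-c(\delta+y_r)x_r \tag{4}
$$
for a constant $C_3$. Dynkin's formula gives $|\langle\mathcal L\theta_r\rangle|\le CKD$. Together with (4), this yields
$$
\langle(\delta+y_r)x_r\rangle\le CQ,\qquad\langle|\mathcal L\theta_r|\rangle\le CQ. \tag{5}
$$

A firing of $f$ moves the logits of an idle endpoint $u$ by at most $C(1-p_{u,f})$. Such an edge is free or belongs to a spare pair. For a free edge $g$, the function $\log w_g$ is Lipschitz in the logits of its two idle endpoints. Therefore
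$$
\langle|\mathcal L\log w_g|\rangle\le C\Big\langle\Gamma+\sum_rx_ry_r\Big\rangle\le CQ. \tag{6}
$$

**Step 2: live edges fire rarely before $\tau$.** Let $g$ have an idle endpoint. Put $\ell_g=w_g$ if $g$ is free, and $\ell_g=x_{(v',g)}$ if it has a busy endpoint $v'$. By (2), before $\tau$ every live $g$ satisfies $w_g\le\ell_g\le\epsilon x_r$ for some $r$, where $\epsilon=C\kappa<1$. With $Y=Y_{g,r}=\log(x_r/\ell_g)$, this gives
$$
\Gamma\le\sum_{g,r}x_r\mathrm e^{-Y}\mathbf 1\{\mathrm e^{-Y}\le\epsilon\}.
$$
Terms with $r=(v',g)$ vanish. Fix any other term, with $r=(v,f)$ and $f=\{u,v\}$, and fix a small constant $c_0\le1/2$. The times at which $y_r>c_0$ contribute at most $\epsilon\langle x_ry_r\rangle/c_0\le C\epsilon Q$ to $G$.

When $y_r\le c_0$, the vertex $u$ is idle and $f$ fires at rate at least $cx_r$. Such a firing raises $Y$ by at least $\eta_v/2$. Indeed, if $v\in g$, then $Y=\theta_{v,f}-\theta_{v,g}$ rises by $\eta_v(1-p_{v,f}+p_{v,g})$. Otherwise $\log x_r$ rises by at least $\eta_v$, while $\log\ell_g$ changes by at most $Cc_0$.

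Let $\phi$ be the convex $C^1$ function that equals $\mathrm e^{-y}$ where $\mathrm e^{-y}\le\epsilon$ and is affine elsewhere. Then $|\phi'|\le\epsilon$. Every jump has a nonnegative convexity remainder. Keeping only the remainder for $f$ gives
$$
\mathcal L\phi(Y)\ge\phi'(Y)\mathcal LY+cx_r\mathrm e^{-Y}\mathbf 1\{\mathrm e^{-Y}\le\epsilon,\ y_r\le c_0\}.
$$
By Dynkin's formula, the expected integral of the last term is at most
$$
\epsilon\big(\tilde{\mathbb E}|Y_\tau-Y_0|+\langle|\mathcal LY|\rangle\big)\le C\epsilon Q,
$$
where we used (3), (5) and (6). Summing over $g$ and $r$ gives $G\le C\kappa(KD+G)$. For small $\kappa$ we conclude that
$$
G\le C\kappa KD,\qquad Q\le2KD. \tag{7}
$$

**Step 3: the plateau persists.** We have $\sum_eh_ew_e(\Delta_e\theta_r)^2\le Cx_r$. Take $\beta=c'\delta$ with a small constant $c'$. Then (4), together with $\mathrm e^z-1\le z+z^2$ for $|z|\le1$, gives $\mathcal L\mathrm e^{\beta\theta_r}\le C_3\beta\Gamma\mathrm e^{\beta\theta_r}$. So $\exp(\beta[\theta_r(s)-\theta_r(0)-C_3\int_0^s\Gamma])$, stopped at $\tau$, is a supermartingale.

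Each of the following events has $\tilde{\mathbb P}$-probability at least $7/8$.

1. For all $r$ and all $s\le\tau$, $\theta_r(s)-\theta_r(0)-C_3\int_0^s\Gamma\le D/(8n)$. The maximal inequality bounds the failure probability by $2n^2\mathrm e^{-c'B/(8n)}$, which determines $B$.
2. $C_3\int_0^\tau\Gamma\le D/(8n)$. By (7), the failure probability is at most $C\kappa K$, which determines $\kappa$.
3. At most $\mathrm e^D$ firings up to $\tau$ lie outside $\mathcal M$. By (5), their expected number is at most $CQ/\delta\le CKD^2$.

Assume all three. Each spare logit rises by at most $D/(4n)$, so (3) gives $\sum_rx_r\le\mathrm e^{-3D/4}$ up to $\tau$. One jump changes $A$ by a bounded factor, so (2) gives $A(\tau)\le C\mathrm e^{-3D/4}\le\mathrm e^{-D/2}$.

Idle vertices keep age at most $C\mathrm e^{KD}$. Since $\mathcal M$ is imperfect, there is a free edge, and by (1) its rate stays above $c\,\mathrm e^{-2nKD}$. Thus $\tau=t_1$ would contradict the second event. It follows that at time $\tau$ some live edge has $w_g\ge\kappa A$.

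Finally, the cost is $\delta^2\langle\sum_{f\notin\mathcal M}w_f\rangle\le C\delta Q\le CBK$, which does not depend on $D$. Lemma 3.2(i) completes the proof. ∎

### C.4 Proof of Proposition 3.5

Here constants may depend on $\kappa$. Silence all edges outside $\mathcal M\cup\{g\}$. At a busy vertex outside $g$, every $x_r$ is then nonincreasing.

**Case 1: $g$ is free.** Stop at the $S$th firing of $g$, where $S=\lceil A_0^{-1/4}\rceil$. Let $w^{(s)}$ be the rate of $g$ after $s$ firings. Lemma 2.2(ii) gives
$$
1/w^{(s)}\le C(1+\mathrm e^{-cs}/A_0),
$$
so the expected duration is at most $C/A_0$. The same lemma bounds the rate of each silenced edge by $A_0(w^{(s)}/w^{(0)})^{1/2}\le C(A_0w^{(s)})^{1/2}$. The cost is therefore at most
$$
C\sum_{s<S}(A_0/w^{(s)})^{1/2}\le C(SA_0^{1/2}+1)\le C.
$$
Both endpoints of $g$ have $\omega\le1$ after $C\log(1/A_0)\le S/2$ firings, and so $\omega\le C/S$ at the end. Hence $\mathcal M\cup\{g\}$ has activity at most $CA_0^{1/4}$. Markov's inequality and Lemma 3.2(i) finish this case.

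**Case 2: $g=\{u,v\}$ is an invader.** Let $e=m(v)$, and write $p_f$ for $p_{v,f}$. We also set $h_g=1/p_{u,g}\le C$, so that $g$ fires at rate $\pi_gp_g$. After $s$ firings of $g$ we have $h_g-1\le C/(1+s)$, so this change costs at most $C\sum_s(1+s)^{-2}\le C$.

Let $X$ be the net increase of $\theta_{v,g}$. Let $U\ge0$ be the total decrease of the logits $\theta_{v,f}$ with $f\notin\{e,g\}$. Conservation of the logit sum gives
$$
\kappa A_0\mathrm e^{2X-U}\le p_g/p_e\le A_0\mathrm e^{2X},\qquad p_f\le\kappa^{-1}p_g\mathrm e^{-X}\quad(f\notin\{e,g\}). \tag{8}
$$
Let $\tau$ be the first time that $1-p_g\le A_0^{1/4}$, or $X\le-X_*$, or $U\ge U_*$. The constants $X_*$ and $U_*$ are chosen below.

Put $V=p_g(1-p_g)$. The total rate at $v$ is at most $\pi_gp_g+\pi_e(1-p_g)$, so $\mathcal LX\ge\eta_v(\pi_g-\pi_e)V$. The rate-weighted sum of squared jumps of $X$ is at most $\eta_v^2V$. For a small constant $\beta\le1/2$, it follows that $\mathcal L\mathrm e^{-\beta X}\le-cV\mathrm e^{-\beta X}$. With $X_*=\beta^{-1}\log8$, we obtain
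$$
\tilde{\mathbb P}(\inf X\le-X_*)\le\tfrac18,\qquad\tilde{\mathbb E}\int_0^\tau V\mathrm e^{-\beta X}\le C.
$$

Before $\tau$ we have $1/(1-p_g)\le C\mathrm e^{X/2}$. For $p_g\le1/2$ this follows from $X>-X_*$. For $p_g>1/2$, (8) gives $\mathrm e^{X/2}\ge A_0^{-1/4}$. Consequently
$$
I:=\tilde{\mathbb E}\int_0^\tau p_g\mathrm e^{-X}\le C\,\tilde{\mathbb E}\int_0^\tau V\mathrm e^{-X/2}\le C,
$$
with a constant independent of $U_*$. Since $\mathcal LU\le Cp_g\mathrm e^{-X}$, we can fix $U_*$ so that $\tilde{\mathbb P}(U_\tau\ge U_*)\le1/8$.

Before $\tau$, (8) now gives
$$
A_0^{1/4}\le\frac{1-p_g}{p_g}\le C\big(\mathrm e^{-2X}/A_0+\mathrm e^{-X}\big).
$$
Thus $\mathrm e^{-X}\ge cA_0^{5/8}$, and
$$
A_0/p_g\le A_0+C(\mathrm e^{-2X}+\mathrm e^{-X})\le C\mathrm e^{-X}.
$$
So $A_0\le Cp_g\mathrm e^{-X}$ before $\tau$, and $\tilde{\mathbb E}\tau\le CI/A_0$.

Silenced edges at $v$ have rate at most $Cp_g\mathrm e^{-X}$. All other silenced edges have rate at most $CA_0$, because $u$ is the only idle vertex that moves and $p_{u,g}\ge c$ initially. The total cost is therefore at most $C$.

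With $\tilde{\mathbb P}$-probability at least $1/2$, we have $\tau\le C/A_0$ and $1-p_g\le A_0^{1/4}$ at $\tau$. By Lemma 2.2(iii), $g$ has then fired at least $cA_0^{-1/4}$ times, so $\omega\le CA_0^{1/4}$ at $u$ as well. Replace $e$ by $g$ in $\mathcal M$, which raises the weight. The newly free edges contain the other endpoint of $e$ and have rate at most $A_0$. The new activity is thus at most $CA_0^{1/4}$, and Lemma 3.2(i) applies. ∎

### C.5 Proof of Proposition 3.6

For an edge set $\mathcal G$, let $\rho_v$ be the mass that $p_v$ puts outside $\mathcal G$. Since $w_f\le\frac12\sum_{v\in f}p_{v,f}^2$,
$$
\sum_{f\notin\mathcal G}w_f\le\sum_v\rho_v^2. \tag{9}
$$
Take $\mathcal G=\mathcal M$ and silence the other edges. Each matched edge fires at rate at least $\pi_{\min}/4$. After $s$ of its firings, its endpoints have $\rho_v\le(1/A_0+cs)^{-1}$. The expected integral of (9) over all time is at most $C\sum_s(1/A_0+cs)^{-2}\le CA_0$. Now apply Lemma 3.2(ii) and $1-\mathrm e^{-x}\le x$. ∎

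### C.6 Proof of Theorem 3.7

**Step 1: one attempt.** The expected number of firings in time $s$ is at most $s$. Outside an event of probability $\mathrm e^{-D}$, a stage with duration bound $s$ therefore raises $H$ by at most $Cs\mathrm e^D$. The duration bound in Proposition 3.5 is polynomial in the age, since $A_0\ge w_g\ge cH^{-2n}$.

Combining Propositions 3.4 and 3.5, for each $K$ we obtain $K'\ge1$ and $c'>0$ such that the following holds for large $D$. From a $(D,K)$-plateau of an imperfect matching, with probability at least $c'$, the process reaches a $(D/9,K')$-plateau of a heavier matching within time $\mathrm e^{K'D}$.

Proposition 3.3 supplies a first plateau. The weight takes at most $2^n$ values, so at most $2^n$ cycles are needed. Hence there are constants $\gamma,c_*,K_*,D_*>0$ with this property:

> If $D\ge D_*$ and $H\le\mathrm e^D$, then with probability at least $c_*$ a perfect matching has activity at most $\mathrm e^{-\gamma D}$ within time $\mathrm e^{K_*D}$.

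We may take $K_*\ge1$.

**Step 2: repeated attempts.** Let $t$ be large. Let $\sigma$ be the first time that a perfect matching has activity at most $(\log t)^{-\gamma}$. Put $s_0=\log t$ and $s_{j+1}=s_j^{2K_*+1}$. By Markov's inequality, $\mathbb P(H(s_j)>s_j^2)\le C/s_j$, where $C$ now depends on the initialization. Step 1 with $D=2\log s_j$ gives
$$
\mathbb P(\sigma>s_{j+1})\le(1-c_*)\,\mathbb P(\sigma>s_j)+C/s_j.
$$
At least $c\log\log t$ of the $s_j$ lie below $t/2$. Thus $\mathbb P(\sigma>t/2)\le C(\log t)^{-a}$ for some $a\in(0,\gamma]$ that does not depend on the initialization.

By Proposition 3.6, outside an event of probability $C(\log t)^{-\gamma}$, only the perfect matching fires after $\sigma$. Its activity is then nonincreasing, and $\mathcal E\le A\le(\log t)^{-\gamma}$ from then on. Round $t$ occurs after time $t/2$ except with probability at most $\mathrm e^{-ct}$. This proves the bound in expectation.

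**Step 3: the almost sure rate.** Letting $t\to\infty$ in Step 2 shows that, almost surely, from some time on only the edges of one perfect matching $\mathcal M$ fire, and $A\le1$. Each $e\in\mathcal M$ then fires infinitely often, so $w_e\to\pi_e$ by Lemma 2.2(ii). By the martingale law of large numbers, $e$ fires $(\pi_e+o(1))t$ times in $t$ rounds.

Fix $v\in e$. At each update, every $\mathrm e^{-\theta_{v,f}}$ with $f\ne e$ rises by $(\eta_v+o(1))/Z$. The sum of $1/Z$ over the updates diverges, since otherwise $H_v$ would stay bounded, contradicting (1) and $p_{v,f}\to0$. Hence these $n-1$ probabilities are asymptotically equal.

One update now multiplies $\omega$ by $\exp\big(-\eta_v(1-p_{v,e})(\tfrac n{n-1}+o(1))\big)$. The increments of $1/\omega$ therefore tend to $\eta_vn/(n-1)$, and
$$
1-p_{v,e}\sim\frac{n-1}{n\eta_v\pi_et}.
$$
By (9), $\mathcal E_t=\sum_{e\in\mathcal M}\pi_e\sum_{v\in e}(1-p_{v,e})+O(t^{-2})$, which gives the stated limit. ∎

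## D Theoretical details in Sec. 3.5

Here constants depend only on $n$, $\pi_{\min}$, the step sizes and the initialization. Relabel the states so that $|\pi_1-\pi_2|=\delta$. Let $\mathcal G$ join signal $1$ to states $1$ and $2$, state $3$ to signals $2$ and $3$, and state $i$ to signal $i$ for $i\ge4$. Silence all other edges. The components of $\mathcal G$ then evolve independently.

### D.1 Keeping both leaves of a star in use

Consider either two-edge star, with center $v$ and edges $e_k=\{v,u_k\}$ for $k=1,2$. A *step* is a firing in this star. Let $N_k$ count the firings of $e_k$.

**Lemma D.1.** Let $t\ge3$ and $\delta\log t\le c$. With probability at least $c(\log t)^{-b/2}$, we have $1+\min\{N_1,N_2\}\ge cs^{3/4}$ at every step $s\le t$.

*Proof.* Write $\theta_k=\theta_{v,e_k}$ and $p_k=p_{v,e_k}$. Put $V=p_1p_2$ and $S_s=\sum_{s'<s}V_{s'}$. A step chooses $e_k$ with probability proportional to $\lambda_kp_k$, where $\lambda_k=\pi_{e_k}p_{u_k,e_k}\in[c,1]$. By Lemma 2.2(ii),
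$$
|\lambda_1-\lambda_2|\le\delta+C/(1+\min\{N_1,N_2\}). \tag{10}
$$

**Step 1: pathwise bounds.** By Lemma 2.2(i), each silenced edge $f$ at $v$ satisfies $\theta_{v,f}\le\min\{\theta_1,\theta_2\}+C$ at all steps. So $\max\{p_1,p_2\}\ge c$ and $V\ge c\min\{p_1,p_2\}$.

If $\theta_2\le-L$, all logits at $v$ other than $\theta_1$ are at most $C-L$, and hence $p_1/(1-p_1)\ge c\,\mathrm e^{nL}$. Lemma 2.2(iii) gives
$$
\theta_2\le-L\quad\Longrightarrow\quad1+N_1\ge c\,\mathrm e^{nL}, \tag{11}
$$
and the same holds with the indices exchanged.

Next, let $L\ge0$ and suppose that $\theta_1,\theta_2>-L$ before step $s$. At these steps $1/Z\le C\mathrm e^LV$. Lemma 2.2(i) then bounds the age, and (1) bounds $V$ from below. This gives
$$
H_v\le C\mathrm e^L(1+S_s)\ \text{ up to step }s,\qquad s\le C\mathrm e^{nL}(1+S_s)^{n+1}. \tag{12}
$$

**Step 2: alternating phases.** Let $L_j=(1.1)^jL_0$, where $L_0$ is a large constant. Let $\tau_j$ be the first step with $\min\{\theta_1,\theta_2\}\le-L_j$. Call phase $j$ *good* if $\tau_j<\infty$, $S_{\tau_j}\le L_j^3$, and at $\tau_j$ we have $\theta_2\le-L_j$ for even $j$ and $\theta_1\le-L_j$ for odd $j$.

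For the first two phases, let only $e_1$ fire until $\tau_0$, and then only $e_2$ until $\tau_1$. The logit of the other edge falls by at least $\eta_vV$ per step, so (1) and (12) give $S\le CL_0$ throughout. By (12), this path has bounded length. Phases $0$ and $1$ are therefore good with probability at least $c$.

Now condition on a history in which all phases before $j\ge2$ are good, and put $L=L_j$. By symmetry, take $j$ even, so that $\theta_1\ge-L/1.1-\eta_v$ at $\tau_{j-1}$. By (10) and (11), from then on
$$
|\lambda_1-\lambda_2|\le\delta':=\delta+C\mathrm e^{-L}.
$$
We assume that $\delta L$, and hence $\delta'L$, is below a small constant.

Let $\zeta$ be the earlier of $\tau_j$ and the first step with $S>L^3$. By (12) and (1), $\zeta$ is bounded and $|\theta_1|\le2nL$ up to $\zeta$. The increment of $\theta_1$ is $\eta_v(\xi-p_1)$, where $\xi$ is Bernoulli with mean $\lambda_1p_1/(\lambda_1p_1+\lambda_2p_2)$. Since $1-p_1\ge p_2$, this increment has conditional mean at least $-C\delta'V$. Its conditional variance is at least $cV$.

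It follows that $(\theta_1+2nL)^2$ has drift at least $cV$. Optional stopping gives $\tilde{\mathbb E}[S_\zeta-S_{\tau_{j-1}}]\le CL^2$. Therefore
$$
\tilde{\mathbb P}(S_\zeta>L^3)\le C/L,\qquad\tilde{\mathbb E}\,\theta_1(\zeta)\ge-L/1.1-\eta_v-C\delta'L^2\ge-0.95L.
$$
As $\theta_1(\zeta)\le2nL$, we get $\tilde{\mathbb P}(\theta_1(\zeta)>-L)\ge0.05/(2n+1)$. If $\theta_1(\zeta)>-L$ and $S_\zeta\le L^3$, then $\theta_2(\zeta)\le-L$ and phase $j$ is good. For $n\ge3$ and large $L_0$, this has conditional probability at least $1/(50n)$.

**Step 3: counting the phases.** Let $k\ge1$ be the least index with $L_k\ge\log t$. Then $L_k\le C\log t$, so the hypothesis on $\delta$ covers all phases up to $k$. Also $k-1\le\log\log t/\log1.1$, and $1/\log1.1<10.5$. Phases $0,\dots,k$ are thus all good with probability at least
$$
c(50n)^{-(k-1)}\ge c(\log t)^{-b/2}.
$$
On this event $\tau_k\ge t$, by (11). For $\tau_{j-1}\le s\le\tau_j$ with $2\le j\le k$, (11) and (12) give
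$$
1+\min\{N_1,N_2\}\ge c\,\mathrm e^{nL_j/1.21},\qquad s\le C\mathrm e^{nL_j}(1+L_j^3)^{n+1}.
$$
Since $1/1.21>3/4$ and $\tau_1\le C$, the lemma follows. ∎

### D.2 Proof of Theorem 3.8

With probability at least $c(\log t)^{-b}$, the conclusion of Lemma D.1 holds for both stars. Let $\rho_u(s)$ be the mass of $p_u$ outside $\mathcal G$ after $s$ firings in the component of $u$. On this event, $\sum_{s<t}\rho_u(s)^2\le C$ for every vertex $u$.

- At a leaf of a star, Lemma 2.2(ii) gives $\rho_u(s)\le C(1+s)^{-3/4}$.
- At an endpoint of an isolated edge, it gives $\rho_u(s)\le C/(1+s)$.
- At a center, each silenced edge $f$ has $p_{u,f}\le\mathrm e^{\theta_{u,f}}$. Every step therefore lowers $\mathrm e^{\theta_{u,f}}$ by at least $cp_{u,f}^2$, and the sum telescopes.

Condition on the sequence of firings in each component. The holding times in each component are then exponential with rates at least $c$. Before $\sigma_t$, every component has fired fewer than $t$ times. By (9), the conditional expectation of $\int_0^{\sigma_t}\sum_{f\notin\mathcal G}w_f$ is at most $C$ on the event above. Jensen's inequality and Lemma 3.2(ii) give
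$$
\mathbb P(\text{the first }t\text{ firings lie in }\mathcal G)\ge c(\log t)^{-b}.
$$

The first $t$ rounds contain at most $t$ firings. On this event, states $1$ and $2$ are reinforced only on signal $1$, so each keeps sending it with probability at least $c$. The receiver decodes signal $1$ as one of these two states with probability at most $1/2$. Hence $\mathcal E_s\ge c$ for all $s\le t$. ∎
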